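\documentclass[letterpaper,journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption}{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Cc}{\mathcal C}\newcommand{\Dc}{\mathcal D}\newcommand{\Ec}{\mathcal E}
\newcommand{\Hc}{\mathcal H}\newcommand{\Jc}{\mathcal J}\newcommand{\Kc}{\mathcal K}
\newcommand{\Mc}{\mathcal M}\newcommand{\Rc}{\mathcal R}\newcommand{\Tc}{\mathcal T}
\newcommand{\As}{\mathscr A}\newcommand{\Bs}{\mathscr B}\newcommand{\Bf}{\mathfrak B}
\newcommand{\Cb}{\mathbb C}\newcommand{\CE}{\mathbb E}\newcommand{\Ex}{\mathbf E}
\newcommand{\one}{\mathbf 1}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}\newcommand{\eps}{\varepsilon}

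\begin{document}
\title{Model reduction to logarithmically many qubits for\\ noisy conditional quantum dynamics of bounded bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a time-invariant, discrete-time quantum filter on $N$ qubits has a small completely positive approximation whenever every qubit is depolarized at a rate $\gamma>0$ and the measurement has bounded bandwidth $b$. An arbitrary unitary evolution combined with a generalized measurement with at most $e^b$ outcomes qualifies, and no symmetry or locality is needed. For every initial state, a model on $O(\frac b\gamma\log N\log\frac t\eps)$ qubits reproduces the distribution of $t$ outcomes and, after a logarithmic transient, the whole conditional state, with mean error $\eps$. With $b/\gamma^2$ in place of $\log t$, the mean filtering error stays below $\eps$ at all times after the transient. The factor $\frac b\gamma\log N$ is necessary for $b/\gamma\le\sqrt N$. The general construction is not computationally efficient. For finite-range lattice dynamics measured and observed on a few sites, an explicit projection gives a reduced filter whose size does not depend on $N$.
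\end{abstract}

\section{Introduction}
A quantum filter has to be updated as fast as the measurement outcomes arrive, and for $N$ qubits its state has $4^N$ entries. Grigoletto and Ticozzi \cite{GT} proposed to project the filter onto the algebra generated by the observables that can affect the outputs. The reduced model is exact and completely positive (CP), and in their Ising example its size does not depend on $N$. The method extends to continuous time \cite{GPT}. It relies, however, on exact algebraic structure: a transverse field already makes the algebra of that example exponentially large (Section \ref{sec:chains}). Approximate reductions have since been studied for unconditional dynamics \cite{GSTV}, for hidden Markov models \cite{SE}, and through Hankel operators \cite{Emerson}. To our knowledge, none of these bounds the size of a physical reduced model for a general monitored many-body system.

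In this work we show that noise can take the place of algebraic structure. Assume that each qubit is depolarized with probability $\gamma$ per step, and that the rest of the step has bandwidth $b$ in the sense of Section \ref{sec:model}. We construct an approximate reduced model with a CP and trace-preserving (CPTP) encoding and decoding. Up to a doubly logarithmic term in the horizon and the accuracy, its quantum register has $O(\frac b\gamma\log N)$ qubits, and its classical register is larger by a logarithmic factor (Theorem \ref{thm:main}). The noise may be weak, and the dynamics and the measurement may act jointly on all qubits. An example shows that the total size is optimal up to that logarithmic factor when $b/\gamma\le\sqrt N$.

It is well known that depolarizing noise limits the information that a register can hold \cite{ABIN,MSW}. An entropy bound does not provide a model, since the conditional states are highly mixed and may span the whole operator space. Truncating states to Pauli strings of low weight, as in the simulation of noisy circuits \cite{AGLLV}, destroys positivity. We truncate instead the \emph{square root} of a Choi state. This gives Kraus operators that have low rank up to a constant error, and that error decreases exponentially under composition. Low-degree square roots of high-entropy states were used for a different purpose in \cite{LRS}.

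For the time-uniform statement we also need filter stability at a rate independent of $N$. Exponential stability is known for purifying perfect measurements, at a model-dependent rate \cite{BAGG}. Baumann, Stein and Linnhoff-Popien \cite{BSL} combined forward and reverse hypercontractivity to bound the memory of input-driven noisy channels independently of their size. We use the same two inequalities in the presence of conditioning, within a Harris-type argument \cite{HM}. The passage from stability to time-uniform approximation is a standard principle in classical filtering \cite{DG,RvH}.

Section \ref{sec:model} defines the problem and Section \ref{sec:stab} proves the smoothing and stability estimates. Section \ref{sec:red} constructs the reduced model. Section \ref{sec:app} contains the lower bound and the case of local dynamics.

\section{Model and problem definition}\label{sec:model}
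Let $\Hc=(\Cb^2)^{\otimes N}$, $n=2^N$ and $\omega=\one/n$, and let $\Bf(\Hc)$ be the algebra of operators on $\Hc$. We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, $|X|_p=(\tr|X|^p/n)^{1/p}$, and $\delta(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. Entropy and relative entropy are $S(\rho)$ and $S(\rho\|\sigma)$. Logarithms are natural, and constants in $O(\cdot)$ are absolute.

\subsection{Dynamics of interest}
Following \cite{GT}, a \emph{conditional evolution} (CE) consists of an instrument $\{\Mc_k\}_{k\in\Omega}$, that is, CP maps with $\sum_k\Mc_k^\dag(\one)=\one$, and of a linear output map $\Cc$. For a record $w=k_0\dots k_{t-1}$ of length $|w|=t$ we set $\Mc_w=\Mc_{k_{t-1}}\cdots\Mc_{k_0}$ and $E_w=\Mc_w^\dag(\one)$. From the initial state $\rho$ this record has probability $\tr(E_w\rho)$, and the conditional state is $\rho(t)=\rho_w:=\Mc_w(\rho)/\tr(E_w\rho)$. Averages over the record are denoted by $\Ex_\rho$.

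Let $\Tc_i(X)=\frac12\one_i\otimes\tr_iX$ erase qubit $i$, and let $\Dc_s=\prod_i\big(e^{-s}\id+(1-e^{-s})\Tc_i\big)$.

\begin{assumption}
There are $\gamma\in(0,\frac12]$, $b\ge1$ and an instrument $\{\Kc_k\}$ such that:
\begin{itemize}
\item[] \textbf{(A1)} \emph{(noise)} $\Mc_k=\Kc_k\Dc$, where $\Dc=\prod_i\big((1-\gamma)\id+\gamma\Tc_i\big)$;
\item[] \textbf{(A2)} \emph{(bandwidth)} $|\Omega|\le e^b$ and $\sum_k\|\Kc_k(\one)\|\le e^b$.
\end{itemize}
\end{assumption}

The sum in (A2) is bounded independently of $N$ in the following cases.
\begin{itemize}
\item \emph{Generalized measurement with feedback}: $\Kc_k=\Ec_k(M_k\Ec(\cdot)M_k^\dag)$, with $\Ec,\Ec_k$ arbitrary unital CPTP maps. The sum is at most $|\Omega|$.
\item \emph{Imperfect measurement}: the same, with outcomes passed through a classical channel. The sum is at most the number of actual outcomes.
\item \emph{Access to $a$ qubits}: any instrument on $a$ qubits, including resets, between two unital CPTP maps on $\Hc$. The sum is at most $2^a$.
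\end{itemize}
We discard outcomes with $\Kc_k=0$. Since $\Dc(\rho)\ge\gamma^N\omega$ for all states, every $E_w$ is then positive definite.

\subsection{Approximate reduction}
A reduced model lives on an algebra $\check\As=\bigoplus_{x=1}^m\Cb^{d\times d}$. It has a quantum register of dimension $d$ and a classical register with $m$ values. We ask it to reproduce the whole conditional state, so that $\check\Cc=\Cc\check\Jc$ below serves for any output map.

\begin{problem}\label{prob}
Given a CE and $\eps>0$, find an instrument $\{\check\Mc_k\}$ on $\check\As$, CPTP maps $\Phi:\Bf(\Hc)\to\check\As$ and $\check\Jc:\check\As\to\Bf(\Hc)$, and a time $L$, with the following properties for every initial state $\rho$. The reduced model started at $\Phi(\rho)$ gives the exact distribution of the first $L$ outcomes, and it meets the prescribed one of these two criteria:
\begin{itemize}
\item[] \textbf{(H)} \emph{(horizon $t_*$)} $\sum_{|w|=t}\|\Mc_w(\rho)-\check\Jc\check\Mc_w\Phi(\rho)\|_1\le\eps$ for $L\le t\le L+t_*$;
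\item[] \textbf{(U)} \emph{(uniform in time)} $\Ex_\rho\,\delta\big(\rho(t),\check\Jc\check\rho(t)\big)\le\eps$ for all $t\ge L$, where $\check\rho(t)$ is the normalized reduced state driven by the record of the original system.
\end{itemize}
\end{problem}

Criterion (H) also bounds the distance between the two distributions of the record. During the transient $t<L$ only the record is reproduced, since an arbitrary initial state of $N$ qubits cannot be compressed.

We will use three elementary facts. For nonzero $X,Y\ge0$, the triangle inequality gives
\begin{equation}\label{eq:norm}
\tr(X)\,\delta(X/\tr X,\,Y/\tr Y)\le\|X-Y\|_1.
\end{equation}
If $\sum_wZ_w^\dag Z_w\le\one$ and $\sum_w(Z_w-Z'_w)^\dag(Z_w-Z'_w)\le\theta\one$ with $\theta\le1$, the Cauchy--Schwarz inequality gives, for every state $\rho$,
\begin{equation}\label{eq:cs}
\textstyle\sum_w\|Z_w\rho Z_w^\dag-Z'_w\rho Z_w'^\dag\|_1\le3\sqrt\theta.
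\end{equation}
Finally, every CP map $\Psi$ has a \emph{polar form} $\Psi=\Theta(E^{1/2}\cdot E^{1/2})$, where $E=\Psi^\dag(\one)$ and $\Theta$ is CPTP with the same target algebra. To obtain $\Theta$, invert $E^{1/2}$ on its support and send its kernel to a fixed state.

\section{Smoothing and filter stability}\label{sec:stab}
From now on (A1) and (A2) hold. We use the hypercontractive inequality \cite{King} and its two-function reverse form \cite{CKMT}, which give, for all $X,Y\ge0$ and all $N$,
\begin{equation}\label{eq:hc}
|\Dc(Y)|_2\le|Y|_{1+(1-\gamma)^2},\qquad \tfrac1n\tr[X\Dc(Y)]\ge|X|_{\gamma/2}\,|Y|_{\gamma/2}.
\end{equation}
Let $V(X)=\sqrt n\|X\|_2$, so that $1\le V(\rho)\le\sqrt n$ for states. We fix the constants
\[
\ell=\lceil2\gamma^{-1}\log(2N)\rceil,\qquad v=e^{b/\gamma},\qquad B=2e^{b\ell},\qquad \kappa=e^{-9b/\gamma^2},\qquad T=e^{10b/\gamma^2}\ge16/\kappa .
\]

\begin{lemma}\label{lem:smooth}
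\begin{enumerate}
\item[(a)] $\sum_kV(\Mc_kY)\le e^{b/2}(\tr Y)^\gamma V(Y)^{1-\gamma}$ for $Y\ge0$.
\item[(b)] $\Ex_\rho V(\rho(t))=\sum_{|w|=t}V(\Mc_w\rho)\le v$ for every state $\rho$ and $t\ge\ell$.
\item[(c)] $|\Mc_uX|_2\le B|X|_1$ and $\|\Mc_uX\|\le B|X|_2$ for $|u|=\ell$ and Hermitian $X$.
\item[(d)] $\tr[Q\Dc(\mu)]\ge\kappa$ if $Q$ is a projector of rank at least $n/2$ and $\mu$ is a state with $V(\mu)\le v^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $p=1+(1-\gamma)^2$, H\"older's inequality gives $|Y|_p\le|Y|_1^{\alpha}|Y|_2^{1-\alpha}$ with $\alpha=2/p-1\ge\gamma$. Hence
\begin{equation}\label{eq:nash}
|\Dc Y|_2\le|Y|_1^\gamma\,|Y|_2^{1-\gamma}.
\end{equation}
For Hermitian $X$, Kadison's inequality reads $\Kc_k(X)^2\le\|\Kc_k(\one)\|\Kc_k(X^2)$. Taking traces and using Cauchy--Schwarz, we get $\sum_k|\Kc_kX|_2\le e^{b/2}|X|_2$. This proves (a).

By (a) and H\"older's inequality, $v_t=\sum_{|w|=t}V(\Mc_w\rho)$ satisfies $v_{t+1}\le e^{b/2}v_t^{1-\gamma}$. Thus $\log v_t\le\frac b{2\gamma}+\frac12(1-\gamma)^tN\log2$, and (b) follows from $(1-\gamma)^\ell N\le1$.

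The positive maps $e^{-b}\Kc_k$ and $e^{-b}\Kc_k^\dag$ are contractions on Hermitian operators for both $|\cdot|_1$ and $|\cdot|_2$. If $Y\ge0$ and $|Y|_1=1$, then $|Y|_2\le\sqrt n$. Applying \eqref{eq:nash} $\ell$ times bounds both $|\Mc_uY|_2$ and $|\Mc_u^\dag Y|_2$ by $e^{b\ell}n^{(1-\gamma)^\ell/2}\le B$. Splitting into positive and negative parts extends these bounds to Hermitian operators, and duality gives (c).

For (d), H\"older's inequality between the exponents $\gamma/2$, $1$ and $2$ gives $|n\mu|_{\gamma/2}\ge V(\mu)^{-4/\gamma}$. By \eqref{eq:hc}, $\tr[Q\Dc(\mu)]\ge2^{-2/\gamma}e^{-8b/\gamma^2}\ge\kappa$.
\end{proof}

The next result says that two filters merge, at a rate independent of $N$, unless the record tells their initial states apart.

\begin{proposition}\label{prop:stab}
Let $\rho,\sigma$ be states, $p_w=\tr(E_w\rho)$ and $q_w=\tr(E_w\sigma)$. For $t\ge\ell$,
\[
\sum_{|w|=t}\min(p_w,q_w)\,\delta(\rho_w,\sigma_w)\le2\sqrt v\,e^{-(t-\ell)/T}.
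\]
\end{proposition}
\begin{proof}
Let $\beta=\kappa/(4b)$ and $U(Y)=(\tr Y)^{1-\beta}V(Y)^\beta$. For Hermitian $X$ with positive and negative parts $X_\pm$, set $f(X)=\sqrt{U(X_+)U(X_-)}$. We first show that
\begin{equation}\label{eq:contr}
\textstyle\sum_kf(\Mc_kX)\le e^{-\kappa/8}f(X).
\end{equation}
Both sides vanish if $X$ is semidefinite. Otherwise let $a_\pm=\tr X_\pm$, $a'_\pm=\tr(\Dc X)_\pm\le a_\pm$ and $y_\pm=\log(V(X_\pm)/a_\pm)\ge0$. The operator $\pm\Mc_kX$ is bounded above by $\Mc_k(X_\pm)$ and by $\Kc_k((\Dc X)_\pm)$. By monotonicity of eigenvalues, $V((\Mc_kX)_\pm)\le V(\Mc_k(X_\pm))$ and $\sum_k\tr(\Mc_kX)_\pm\le a'_\pm$. H\"older's inequality and Lemma \ref{lem:smooth}(a) then give
\[
\textstyle\sum_kU((\Mc_kX)_\pm)\le R_\pm U(X_\pm),\qquad R_\pm=(a'_\pm/a_\pm)^{1-\beta}e^{\beta(b/2-\gamma y_\pm)}.
\]
If $\max y_\pm>2b/\gamma$, then $R_+R_-\le e^{-\beta b}=e^{-\kappa/4}$. If not, let $Q$ be the support projector of $(\Dc X)_+$. One of $Q$ and $\one-Q$ has rank at least $n/2$, so Lemma \ref{lem:smooth}(d) gives
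\[
a_+-a'_+=a_--a'_-=\tr[(\one-Q)\Dc(X_+)]+\tr[Q\Dc(X_-)]\ge\kappa\min(a_+,a_-).
\]
Hence $R_+R_-\le e^{-(1-\beta)\kappa+\beta b}\le e^{-\kappa/4}$ again, and Cauchy--Schwarz yields \eqref{eq:contr}.

For $x\in[0,1]$ let $X^x=(1-x)\rho-x\sigma$ and $\iota_w(x)=\min_\pm\tr(\Mc_wX^x)_\pm\le f(\Mc_wX^x)$. Since $U\le V$, eigenvalue monotonicity and Lemma \ref{lem:smooth}(b) give $\sum_{|u|=\ell}f(\Mc_uX^x)\le v\sqrt{x(1-x)}$. Therefore
\[
\textstyle\sum_{|w|=t}\iota_w(x)\le\frac v2e^{-\kappa(t-\ell)/8}.
\]
The function $\iota_w$ vanishes at $0$ and $1$ and has Lipschitz constant at most $p_w+q_w$. At $x=p_w/(p_w+q_w)$ it equals $g_w=\frac{p_wq_w}{p_w+q_w}\delta(\rho_w,\sigma_w)$. Thus $\int_0^1\iota_w\ge g_w^2/(p_w+q_w)$, and Cauchy--Schwarz gives $\sum_wg_w\le\sqrt v\,e^{-\kappa(t-\ell)/16}$. We conclude with $\min(p,q)\le2pq/(p+q)$.
\end{proof}

\begin{remark}
Proposition \ref{prop:stab} suggests storing the last $T$ or so outcomes. That takes a number of bits exponential in $b/\gamma^2$, and is no reduction once $b/\gamma^2\ge\log N$. The construction below is polynomial in $b$ and $1/\gamma$. It needs stability only for criterion (U), where $T$ enters through its logarithm.
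\end{remark}

\section{Quantum model reduction}\label{sec:red}
\subsection{Entropy balance}
Let $\rho$ be a state of the qubits and of a finite-dimensional auxiliary system $R$, on which the dynamics do not act. For a set $A$ of qubits let $\Tc_A=\prod_{i\in A}\Tc_i$ and
\begin{equation}\label{eq:delta}
\Delta_A(\rho)=S(\rho\|\Tc_A\rho)=S(\Tc_A\rho)-S(\rho)=\min_{\xi=\Tc_A\xi}S(\rho\|\xi)\in[0,\,2|A|\log2],
\end{equation}
where $\xi$ ranges over states. We write $\Delta$ when $A$ contains all $N$ qubits, and $I(\rho)=\sum_i\Delta_{\{i\}}(\rho)$. Parts (a) and (b) below are the entropy argument of \cite{ABIN,MSW}, with side information.

\begin{lemma}\label{lem:ent}
\begin{enumerate}
\item[(a)] $-\frac{d}{ds}\Delta(\Dc_s\rho)\ge I(\Dc_s\rho)$ for $s>0$.
\item[(b)] $\Delta_A(\Dc\rho)\le(1-\gamma)\Delta_A(\rho)$.
\item[(c)] If $\rho'=\sum_k\Kc_k(\rho)\otimes|k\rangle\langle k|$ and the outcome is included in $R$, then $\Delta(\rho')\le\Delta(\rho)+b$.
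\end{enumerate}
\end{lemma}
\begin{proof}
Restrict $R$ to the support of its marginal $\rho_R$, so that $\xi=\Dc_s\rho$ is positive definite. The left side of (a) equals
\[
\textstyle\sum_i\tr[(\xi-\Tc_i\xi)\log\xi]=\sum_i\big[S(\xi\|\Tc_i\xi)+S(\Tc_i\xi\|\xi)\big]\ge I(\xi).
\]
The chain rule and strong subadditivity give $I\ge\Delta$, so (a) implies (b) when $A$ contains all qubits. For general $A$, include the other qubits in $R$. The noise on them commutes with $\Tc_A$ and cannot increase $\Delta_A$.

For (c), let $c_k=\|\Kc_k(\one)\|/\sum_{k'}\|\Kc_{k'}(\one)\|$. The channel $\rho\mapsto\rho'$ sends $\omega\otimes\rho_R$ to an operator bounded by $e^b\,\omega\otimes\rho_R\otimes\sum_kc_k|k\rangle\langle k|$. The claim follows from \eqref{eq:delta}, operator monotonicity of the logarithm, and data processing.
\end{proof}

\subsection{Kraus operators of low rank}
The following is the central step of the construction.

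\begin{proposition}\label{prop:rank}
Let $h=\lceil16b/\gamma\rceil$ and $j\ge1$. The maps $\Mc_z$ with $|z|=j\ell$ have finite Kraus families $\{K_{z,x}\}_x$ for which there are operators $F_{z,x}$ of rank at most $d=j(4N)^h$ satisfying
\[
\sum_{z,x}(K_{z,x}-F_{z,x})^\dag(K_{z,x}-F_{z,x})\le3^{-j}\one .
\]
\end{proposition}
\begin{proof}
Call \emph{splitting} a choice of finite Kraus families for all $\Mc_u$, $|u|=\ell$, with each Kraus operator written as $K=F+G$ and $\operatorname{rank}F\le(4N)^h$. Its \emph{defect} is the sum $\Gamma$ of all the operators $G^\dag G$.

\emph{Step 1: an instant of low entropy production.} Fix a positive definite state $\sigma$ and a purification $\psi\in\Hc\otimes\Hc'$, with $\Hc'\simeq\Hc$. Run the model from $\psi$, and let $R$ consist of $\Hc'$ and the record. Each noise layer is the flow $\Dc_s$ over an interval of length $-\log(1-\gamma)\ge\gamma$. We claim that $I\le4b/\gamma$ at some instant in one of the first $\ell$ layers.

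Suppose not, and let $\Delta_t$ be the value of $\Delta$ after $t$ steps. By Lemma \ref{lem:ent}(a) and (b), the next layer lowers it by at least $\max(4b,\gamma\Delta_t)\ge2b+\gamma\Delta_t/2$. With Lemma \ref{lem:ent}(c) we get $\Delta_{t+1}\le(1-\gamma/2)\Delta_t-b$. Then $\Delta_\ell\le e^{-\gamma\ell/2}\,2N\log2-b<0$, which is impossible.

\emph{Step 2: a splitting adapted to $\sigma$.} The state at that instant is $\varrho=\bigoplus_u\varrho_u$, where $\varrho_u=(\Dc_s\Mc_u\otimes\id)(\psi\psi^\dag)$ and $u$ ranges over the records so far. The map $\Tc_i$ is an orthogonal projector for the Hilbert--Schmidt product, and its range contains $\sqrt{\Tc_i\varrho}$. Using $S(\varrho\|\xi)\ge-2\log\tr(\sqrt\varrho\sqrt\xi)\ge\|\sqrt\varrho-\sqrt\xi\|_2^2$, we find
\[
\sum_i\|(\id-\Tc_i)\sqrt\varrho\|_2^2\le\sum_i\|\sqrt\varrho-\sqrt{\Tc_i\varrho}\|_2^2\le I(\varrho)\le4b/\gamma .
\]
The map $\sum_i(\id-\Tc_i)$ multiplies a Pauli string by its weight, the number of its non-identity factors. Let $P_u$ be the part of $\sqrt{\varrho_u}$ of weight at most $h$ on $\Hc$. It follows that
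\[
\textstyle\sum_u\|\sqrt{\varrho_u}-P_u\|_2^2\le\frac{4b}{\gamma h}\le\frac14 .
\]
Moreover, $P_u$ is a sum of at most $(4N)^h$ product operators on $\Hc\otimes\Hc'$, one for each Pauli string.

Let $\{e_x\}$ be an orthonormal product basis of $\Hc\otimes\Hc'$. Since $\psi$ has full Schmidt rank, there are unique operators with
\[
(K_{u,x}\otimes\one)\psi=\sqrt{\varrho_u}\,e_x,\qquad (F_{u,x}\otimes\one)\psi=P_ue_x .
\]
The vectors $\sqrt{\varrho_u}e_x$ decompose $\varrho_u$, so $\{K_{u,x}\}_x$ is a Kraus family of $\Dc_s\Mc_u$. The rank of $F_{u,x}$ is the Schmidt rank of $P_ue_x$, which is at most $(4N)^h$. The differences $G=K-F$ satisfy $\sum\tr(\sigma G^\dag G)\le\frac14$. Now multiply on the left by Kraus operators of the remainder of the $\ell$ steps. This does not increase ranks and does not change $\sum G^\dag G$. We obtain a splitting with $\tr(\sigma\Gamma)\le\frac14$.

\emph{Step 3: one splitting for all inputs.} The set of defects is convex, because two splittings can be concatenated with weights $\sqrt a$ and $\sqrt{1-a}$. Suppose that it does not meet the open convex set $\{X=X^\dag:X<\frac13\one\}$. A separating hyperplane then gives a state $\sigma_0$ with $\tr(\sigma_0\Gamma)\ge\frac13$ for all defects. For $\sigma=0.9\,\sigma_0+0.1\,\omega$ we get $\tr(\sigma\Gamma)\ge0.3$ for all defects, contradicting Step 2. So some splitting has $\Gamma\le\frac13\one$.

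\emph{Step 4: composition.} Use this splitting on $j$ consecutive intervals of length $\ell$. For each resulting Kraus operator $K=K_j\cdots K_1$ set
\[
F=K-G_j\cdots G_1=\sum_{i=1}^jK_j\cdots K_{i+1}\,F_i\,G_{i-1}\cdots G_1 .
\]
Then $\operatorname{rank}F\le d$. Summing $(G_j\cdots G_1)^\dag G_j\cdots G_1$ over one interval at a time, starting from the last, gives at most $3^{-j}\one$.
\end{proof}

\subsection{Factorization through a small algebra}
Proposition \ref{prop:rank} bounds the quantum register, but not the number of Kraus operators, which sets the size of the classical one. We reduce that number by Maurey's sampling method \cite{Pisier}, and then restore the exact outcome probabilities.

\begin{proposition}\label{prop:fact}
Let $N,j\ge2$, $L=(j+3)\ell$, and let $d$ be as above. There exist a direct sum $\Bs$ of $\exp(O(j\frac b\gamma\log N))$ copies of $\Cb^{d\times d}$, a CPTP map $\Jc:\Bs\to\Bf(\Hc)$, and CP maps $\Rc_w:\Bf(\Hc)\to\Bs$ for $|w|=L$, such that $\Rc_w^\dag(\one)=E_w$ and, for every state $\rho$,
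\[
\sum_{|w|=L}\|\Mc_w(\rho)-\Jc\Rc_w(\rho)\|_1\le\eta:=11\cdot3^{-j/2}.
\]
\end{proposition}
\begin{proof}
Let $\theta=3^{-j}$. Write $w=u_1u_2zu_3$ with $|u_i|=\ell$ and $|z|=j\ell$, and set
\[
\Psi_{z,x}=F_{z,x}\cdot F_{z,x}^\dag,\qquad \Mc'_w=\textstyle\sum_x\Mc_{u_3}\Psi_{z,x}\Mc_{u_2}\Mc_{u_1}.
\]
Stack the product Kraus operators of $\Mc_w$ and of $\Mc'_w$, in matching order, into operators $Z_w,Z'_w:\Hc\to\Hc\otimes\Hc_E$. Proposition \ref{prop:rank} gives
\begin{equation}\label{eq:Z}
\textstyle\sum_w(Z_w-Z'_w)^\dag(Z_w-Z'_w)\le\theta\one .
\end{equation}
By \eqref{eq:cs}, $\sum_w\|\Mc_w\rho-\Mc'_w\rho\|_1\le3\sqrt\theta$.

\emph{Sampling.} Fix $w$ and omit the terms with $F_{z,x}=0$. If none remain, put $\Mc''_w=0$. Otherwise let $\pi_x=\tr\Psi_{z,x}(\omega)$ and $\pi=\sum_x\pi_x\le(1+\sqrt\theta)^2\le4$. Positivity gives $|\Psi_{z,x}X|_1\le\pi_x\|X\|$ for Hermitian $X$. Consider
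\[
\mathcal Y_x=(\pi/\pi_x)\,\Mc_{u_3}\Psi_{z,x}\Mc_{u_2}
\]
as an operator on the Euclidean space of Hermitian matrices with norm $|\cdot|_2$. By Lemma \ref{lem:smooth}(c) its norm is at most $4B^2$. Its rank is at most $d^2$, so its Frobenius norm is at most $4B^2d$.

Draw $m_0$ independent indices with law $\pi_x/\pi$. The root-mean-square Frobenius distance of the empirical mean $\bar{\mathcal Y}$ from its expectation is at most $4B^2d/\sqrt{m_0}$. Fix a sample attaining this bound and let $\Mc''_w=\bar{\mathcal Y}\Mc_{u_1}$. Take $m_0=\lceil(4B^3d\,|\Omega|^L/\theta)^2\rceil$. Lemma \ref{lem:smooth}(c) and $|\cdot|_1\le|\cdot|_2$ give, for all states,
\begin{equation}\label{eq:sample}
\|\Mc'_w\rho-\Mc''_w\rho\|_1\le4B^3d/\sqrt{m_0}\le\theta\,|\Omega|^{-L}.
\end{equation}

Each of the $m_0$ terms of $\Mc''_w$ is a CP map into $\Cb^{d\times d}$ followed by a CP map out of it. By the polar form we may take the second map to be CPTP. Let $\Bs$ have one summand for each term of each $w$, and let $\Jc$ apply the corresponding second map on each summand. Using the polar form once more,
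\[
\Mc''_w=\Jc\Theta_w\big(\sqrt{E''_w}\cdot\sqrt{E''_w}\big),\qquad E''_w=\Mc_w''^\dag(\one),
\]
with $\Theta_w:\Bf(\Hc)\to\Bs$ CPTP. The number of summands is $|\Omega|^Lm_0$, whose logarithm is $O(bL+\log d)=O(j\frac b\gamma\log N)$.

\emph{Exact probabilities.} Let $E'_w=Z_w'^\dag Z'_w$ and write $Z'_w=W_w\sqrt{E'_w}$ with $W_w$ an isometry. Define
\[
\Rc_w(X)=\Theta_w\Big(W_w^\dag Z_wXZ_w^\dag W_w+\tr\big[(\one-W_wW_w^\dag)Z_wXZ_w^\dag\big]\,\omega\Big).
\]
This map is CP and $\Rc_w^\dag(\one)=Z_w^\dag Z_w=E_w$. Since $(\one-W_wW_w^\dag)Z'_w=0$, \eqref{eq:Z} shows that for $X=\rho$ the second terms have total trace at most $\theta$. For the first terms, note that
\[
W_w^\dag Z_w-\sqrt{E''_w}=W_w^\dag(Z_w-Z'_w)+\big(\sqrt{E'_w}-\sqrt{E''_w}\big),
\]
and that $\|\sqrt{E'_w}-\sqrt{E''_w}\|^2\le\|E'_w-E''_w\|\le\theta|\Omega|^{-L}$ by \eqref{eq:sample}. So \eqref{eq:cs} applies to the families $W_w^\dag Z_w$ and $\sqrt{E''_w}$ with $4\theta$ in place of $\theta$. As $\Jc\Theta_w$ contracts the trace norm, $\sum_w\|\Mc''_w\rho-\Jc\Rc_w\rho\|_1\le6\sqrt\theta+\theta$. The total error is at most $9\sqrt\theta+2\theta\le\eta$.
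\end{proof}

\subsection{The reduced conditional evolution}
The maps $\Rc_w\Jc$ form an instrument on $\Bs$ that advances time by a block of $L$ steps. We now make it emit one outcome at a time. For $|u|\le L$ let $A_u=\Jc^\dag(E_u)\in\Bs$. These operators are positive definite, with $A_\emptyset=\one$ and $\sum_kA_{uk}=A_u$. Take a copy $\Bs_u$ of $\Bs$ for each word with $|u|<L$. For $\tau\in\Bs_u$ write $\tau^\circ=A_u^{-1/2}\tau A_u^{-1/2}$ and define
\begin{equation}\label{eq:red}
\check\Jc(\tau)=\Mc_u\Jc(\tau^\circ),\qquad
\check\Mc_k(\tau)=\begin{cases}A_{uk}^{1/2}\,\tau^\circ A_{uk}^{1/2}\in\Bs_{uk},&|u|<L-1,\\[2pt] \Rc_{uk}\Jc(\tau^\circ)\in\Bs_\emptyset,&|u|=L-1.\end{cases}
\end{equation}
In both cases $\tr\check\Mc_k(\tau)=\tr(A_{uk}\tau^\circ)=\tr\Mc_k\check\Jc(\tau)$. Hence $\{\check\Mc_k\}$ is an instrument, $\check\Jc$ is CPTP, and the reduced model predicts the next outcome exactly as its decoded state does.

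The first block is sampled in advance. Take a further copy $\Bs_{[u]}$ for each word with $1\le|u|\le L$, and put $\Bs_{[\emptyset]}=\Bs_\emptyset$. Let
\begin{equation}\label{eq:phi}
\textstyle\Phi(\rho)=\bigoplus_{|w|=L}\Rc_w(\rho)\in\bigoplus_{|w|=L}\Bs_{[w]} .
\end{equation}
The map $\check\Mc_k$ moves $\Bs_{[ku]}$ identically onto $\Bs_{[u]}$, and annihilates the copies whose word starts with another letter. On these copies we set $\check\Jc=\Jc$. The algebra $\check\As$ is the direct sum of all the copies.

For criterion (U) we make two additions. We add to $\Bs$ a summand whose states $\Jc$ sends to $\omega$, and fix a state $\tau_*$ in it. We also add a classical counter that groups the blocks into \emph{epochs} of $c$ blocks. The last step of each epoch is followed by the channel
\begin{equation}\label{eq:mix}
\tau\mapsto(1-\eps')\tau+\eps'\tr(\tau)\,\tau_*,\qquad\eps'=\eps/8 .
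\end{equation}
Algorithm \ref{alg} summarizes the construction.

\begin{algorithm}[h]
\caption{Reduction through low-rank Kraus operators.}\label{alg}
\KwIn{A CE satisfying (A1) and (A2), and the integer $j$. For (U), also $c$ and $\eps$.}
Split the Kraus operators of $j\ell$ steps as in Proposition \ref{prop:rank}\;
Compute $\Bs$, $\Jc$ and $\{\Rc_w\}$ as in Proposition \ref{prop:fact}\;
Define $\check\Mc_k$, $\check\Jc$ and $\Phi$ by \eqref{eq:red} and \eqref{eq:phi}, adding \eqref{eq:mix} for (U)\;
\KwOut{$(\{\check\Mc_k\},\ \check\Cc=\Cc\check\Jc)$ and $\Phi$.}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider a CE on $N\ge2$ qubits satisfying (A1) and (A2), and let $0<\eps\le\frac14$. Put $\lambda=\log(t_*/\eps)$ for criterion (H) with $t_*\ge1$, and $\lambda=b/\gamma^2+\log(1/\eps)$ for criterion (U). With suitable parameters, Algorithm \ref{alg} solves Problem \ref{prob} on $\check\As=\bigoplus_{x=1}^m\Cb^{d\times d}$, with
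\[
\log d=O\Big(\frac b\gamma\log N+\log\lambda\Big),\qquad
\log m=O\Big(\lambda\,\frac b\gamma\log N\Big),\qquad
L=O\Big(\frac\lambda\gamma\log N\Big).
\]
\end{theorem}
\begin{proof}
The first $L$ outcomes have the exact distribution because $\Rc_w^\dag(\one)=E_w$. There are at most $2L|\Omega|^L$ copies of $\Bs$ for each value of the counter. So the size bounds follow from Proposition \ref{prop:fact}, provided that $j$ and $\log c$ are $O(\lambda)$.

\emph{Criterion (H).} Split the record as $w=w_1\dots w_iu$, with $i\ge1$ complete blocks and $|u|<L$. By \eqref{eq:red} and \eqref{eq:phi},
\begin{equation}\label{eq:dec}
\check\Jc\check\Mc_w\Phi(\rho)=\Mc_u(\Jc\Rc_{w_i})\cdots(\Jc\Rc_{w_1})(\rho).
\end{equation}
Both $\{\Mc_w\}_{|w|=L}$ and $\{\Jc\Rc_w\}$ are instruments. Replacing one block at a time, the trace-norm error summed over records is thus at most $i\eta$. Since $i\le t_*+1$, it suffices to take $j=O(\lambda)$ with $(t_*+1)\eta\le\eps$.

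\emph{Criterion (U).} Let $\Lambda=v^2/\eps'^3$ and $\zeta=\eps'/(2\Lambda)$. Take $c=1+\lceil T\log(2\sqrt v/\zeta)\rceil$, and the least $j\ge2$ with $c\eta\le\zeta$. Both $\log c$ and $j$ are $O(\lambda)$.

Condition on the record up to the start of an epoch, and let $\mu$ and $\sigma$ be the true and the decoded state at that time. In the first epoch we take $\sigma=\mu=\rho$. Until \eqref{eq:mix} is next applied, the un-normalized decoded state is the right side of \eqref{eq:dec} evaluated at $\sigma$. By \eqref{eq:norm}, the conditional mean error throughout this period is at most
\begin{equation}\label{eq:within}
2\delta(\mu,\sigma)+\zeta .
\end{equation}

We claim that the mean error at the end of every epoch, before \eqref{eq:mix}, is at most $2\eps'$. For the first epoch this follows from \eqref{eq:within}. In any later epoch, $\sigma\ge\eps'\omega$ by \eqref{eq:mix}, and $\Ex_\rho V(\mu)\le v$ by Lemma \ref{lem:smooth}(b). For the record $w$ of that epoch, let $p_w=\tr(E_w\mu)$ and $q_w=\tr(E_w\sigma)$, and let $e_w\le1$ be the final error. Compare both the true and the decoded state with $\sigma_w$, the exact filter started at $\sigma$. Proposition \ref{prop:stab} with $cL-\ell\ge c-1$, together with \eqref{eq:norm}, gives
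\[
\textstyle\sum_w\min(p_w,q_w)\,e_w\le\zeta+c\eta\le2\zeta .
\]
The records with $p_w\le\Lambda q_w$ therefore contribute at most $2\Lambda\zeta=\eps'$ to $\sum_wp_we_w$. Let $E\le\one$ be the sum of $E_w$ over the other records. Then $\eps'\tr(E\omega)\le\tr(E\sigma)\le1/\Lambda$, so by Cauchy--Schwarz
\[
\tr(E\mu)\le V(\mu)\sqrt{\tr(E\omega)}\le V(\mu)\,\eps'/v .
\]
Averaging over the earlier record proves the claim.

After \eqref{eq:mix} the mean error is at most $3\eps'$. By \eqref{eq:within} it stays below $6\eps'+\zeta\le\eps$ throughout the next epoch. In the first epoch, \eqref{eq:within} bounds it by $\zeta$ from time $L$ on.
\end{proof}

\begin{remark}
Like the exact method of \cite{GT}, Algorithm \ref{alg} works with operators on the full space, and we do not claim that it is efficient. It is run once, off-line. Each update of the resulting filter then takes $N^{O(\lambda b/\gamma)}$ arithmetic operations.
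\end{remark}

\section{Applications}\label{sec:app}
\subsection{Sequential read-out of a noisy register}
This example shows that the bound on $\log(md)$ in Theorem \ref{thm:main} is optimal up to the factor $\lambda$, even if the encoding is allowed to be nonlinear.

\begin{proposition}\label{prop:lower}
Let $N$ exceed a suitable absolute constant, let $b\ge1$ be an integer and $\gamma\le\frac12$, with $b/\gamma\le\sqrt N$. Put $t_1=\lfloor\log N/(16\gamma)\rfloor$. There is a CE on $N$ qubits satisfying (A1) and (A2) with the following property. Any CE that, for each initial state, can be initialized to reproduce the distribution of the first $t_1$ outcomes within total variation $\frac14$ acts on a Hilbert space of dimension at least $2^{bt_1-1}$.
\end{proposition}
\begin{proof}
Form $bt_1$ groups of $r=\lfloor N/(bt_1)\rfloor\ge\sqrt N/\log N$ qubits. The instrument measures projectively the majority value, in the computational basis, of each of the first $b$ groups, with ties resolved in a fixed way. It then shifts the groups cyclically by $b$. Assumption (A2) holds with $|\Omega|=2^b$.

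For $z\in\{0,1\}^{bt_1}$, prepare every qubit of group $i$ in $|z_i\rangle$. When a group is first measured, its qubits are independent and have bias at least $(1-\gamma)^{t_1}\ge N^{-1/8}$. By Hoeffding's inequality, the record differs from $z$ with probability at most $N\exp(-rN^{-1/4}/2)\le\frac14$. In the other model there is thus a state $\tau_z$ with $\tr(\check E_z\tau_z)\ge\frac12$, where $\check E_z=\check\Mc_z^\dag(\one)$. Its Hilbert space has dimension $\sum_z\tr\check E_z\ge2^{bt_1-1}$.
\end{proof}

\subsection{Measured spin chains and lattices}\label{sec:chains}
When the dynamics, the measurement and the outputs are local, the dependence on $N$ disappears. The reduction is then a projection of the kind used in \cite{GT}, onto a local algebra that need not contain the observable subspace.

Let $\Sigma_0\subseteq\Sigma_1\subseteq\cdots$ be nonempty sets of qubits. Let $\As_r$ be the algebra of operators supported on $\Sigma_r$, and $\CE_r=\Tc_{\Sigma_r^c}$ the conditional expectation onto it.

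\begin{theorem}\label{thm:local}
Let $\Mc_k=\Ec\Kc_k\Dc$, where $\{\Kc_k\}$ acts on $\Sigma_0$ and satisfies (A2). Let $\Ec$ be a unital CPTP map such that $\Ec$ and $\Ec^\dag$ send $\As_p$ into $\As_{p+1}$ for all $p$. Fix $r\ge1$ and let $\nu=|\Sigma_{3r+1}|$. Let $\check\rho(t)$ be the filter on $\As_{2r}$ with instrument $\CE_{2r}\Mc_k\CE_{2r}$ and initial state $\CE_{2r}\rho$, driven by the true record. Then for all $\rho$ and all $t\ge0$,
\[
\Ex_\rho\,\delta\big(\CE_0\rho(t),\CE_0\check\rho(t)\big)\le6\,T^2(\nu+r)^{3/2}e^{-\gamma r/2}.
\]
\end{theorem}
\begin{proof}
Let $\varrho(t)$ and $\check\varrho(t)$ be the joint states of system and record generated by the two models. Let $\Mc$ be the channel that performs one step and appends the outcome. Locality gives
\[
\CE_{q-1}\Mc=\CE_{q-1}\Mc\CE_q,\qquad\Mc\CE_p=\CE_{p+1}\Mc\CE_p .
\]
For $p\le q$ set $\Delta_{p,q}(t)=S(\CE_q\varrho(t)\|\CE_p\varrho(t))$. By \eqref{eq:delta} it is nonincreasing in $p$, nondecreasing in $q$, and at most $2|\Sigma_q|\log2$. For $q\ge p+2$, \eqref{eq:delta}, data processing and Lemma \ref{lem:ent}(b) yield
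\[
\Delta_{p+1,q-1}(t+1)\le S\big(\CE_{q-1}\Mc\CE_q\varrho(t)\,\|\,\CE_{q-1}\Mc\CE_p\varrho(t)\big)\le(1-\gamma)\Delta_{p,q}(t).
\]
Iterate $r$ times from $(p,q)=(0,3r+1)$ and apply Pinsker's inequality. For $t\ge r$ and $r\le p\le q\le2r+1$ this gives
\begin{equation}\label{eq:screen}
\|(\CE_q-\CE_p)\varrho(t)\|_1\le\theta:=2\sqrt\nu\,e^{-\gamma r/2}.
\end{equation}
The same bound holds for $\check\varrho$, since $\CE_{2r}\Ec\CE_{2r}$ satisfies the hypotheses on $\Ec$.

By locality, $\CE_{2r-t}\varrho(t)=\CE_{2r-t}\check\varrho(t)$ for $t\le r$, so there is no error up to time $r$. By \eqref{eq:screen}, $\|\CE_{2r}\varrho(r)-\check\varrho(r)\|_1\le2\theta$, and for $t\ge r$
\begin{equation}\label{eq:step}
\|\CE_{2r}\varrho(t+1)-\CE_{2r}\Mc\CE_{2r}\varrho(t)\|_1\le\|(\CE_{2r+1}-\CE_{2r})\varrho(t)\|_1\le\theta .
\end{equation}
Let $s=\lceil T^2(\nu+r)\rceil$. For $t\le r+s$, \eqref{eq:norm} bounds the mean error by $(s+2)\theta$.

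For $t>r+s$, let $\xi(t)$ be the reduced filter restarted at time $t-s$ from $\CE_{2r}\rho(t-s)$. By \eqref{eq:step} and \eqref{eq:norm}, $\Ex_\rho\delta(\CE_{2r}\rho(t),\xi(t))\le s\theta$. If the last $s$ outcomes are generated by this restarted model, the law of the record changes by at most $s\theta$. The reduced model satisfies (A1) and (A2) on at most $\nu$ qubits. Its first noise layer ensures $q_w\ge(\gamma/2)^\nu p_w$ for any two initial states. Under the modified law, Proposition \ref{prop:stab} therefore bounds the mean of $\delta(\xi(t),\check\rho(t))$ by
\[
2\sqrt v\,(2/\gamma)^\nu\exp\big(-(s-\lceil2\gamma^{-1}\log(2\nu)\rceil)/T\big)\le\theta .
\]
In all cases the mean error is at most $(2s+1)\theta\le3T^2(\nu+r)\theta$.
\end{proof}

As an example, take the Ising chain of \cite{GT}. The observable $\sigma_z^{(N)}$ is measured, the measurement is skipped with probability $p\in(0,1)$, and the output is the state of the first spin. Add the noise $\Dc$ and a transverse kick, so that $\Ec=U\cdot U^\dag$ with
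\[
U=e^{-ig\sum_a\sigma_z^{(a)}}e^{-iJ\sum_a\sigma_x^{(a)}\sigma_x^{(a+1)}},\qquad\sin(2g)\sin(2J)\ne0 .
\]
Let $\chi_{2a-1}$ and $\chi_{2a}$ be the Jordan--Wigner operators $\sigma_z^{(1)}\cdots\sigma_z^{(a-1)}\sigma_{x}^{(a)}$ and $\sigma_z^{(1)}\cdots\sigma_z^{(a-1)}\sigma_{y}^{(a)}$. The map $\Ec^\dag$ rotates the pairs $(\chi_{2a-1},\chi_{2a})$ and then the pairs $(\chi_{2a},\chi_{2a+1})$, while $\Dc$ rescales each $\chi_i$. So for $t<N$, the operator $(\Dc\Ec^\dag)^t(\sigma_x^{(1)})$ is a real combination of $\chi_1,\dots,\chi_{2t+1}$ with nonzero last coefficient. These operators belong to the observable subspace, through the records in which every measurement is skipped. After orthonormalization they are $N$ anticommuting involutions, and the output algebra of \cite{GT} has dimension at least $2^N$.

Theorem \ref{thm:local} applies with $b=\log3$ and with $\Sigma_r$ consisting of the first and the last $r+1$ spins. Keeping $O(\gamma^{-3}+\gamma^{-1}\log(1/\eps))$ spins at each end gives mean error at most $\eps$, for every length, time and initial state.

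\section{Conclusions}
Under depolarizing noise and bounded bandwidth, every time-invariant conditional evolution on $N$ qubits has an approximate physical model whose number of qubits is logarithmic in $N$ and polynomial in the bandwidth and the inverse noise rate. After a logarithmic transient it tracks the whole conditional state, with mean error bounded uniformly in time. For finite-range lattice dynamics with local measurements and outputs, an explicit projection gives a size independent of $N$.

Several questions remain open: whether the factor $\lambda$ in the classical register can be made additive, whether the general reduction can be computed efficiently from a circuit description, and what holds with external control inputs, non-unital noise or continuous-time monitoring.

\end{document}
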